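# Beat the Sorted Bandits: The Price of Relaxed Transitivity under Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dueling bandit algorithms that scale to very many strategies usually rely on a model of every pairwise comparison. We model only the margins by which the best strategy beats the others. All remaining comparisons are arbitrary, subject to the triangle inequality and relaxed transitivity of Yue & Joachims (2011). We show that this suffices for $\sqrt T$ regret, independent of the number of strategies, for every function class of bounded eluder dimension and metric entropy. For linear classes in $d$ dimensions we also determine the price of violating transitivity. If margins between suboptimal strategies can be inflated by a factor $\gamma$, the minimax regret is $\tilde\Theta(\min\{d\sqrt{\gamma T},(dT)^{2/3}\})$. If the preference order can disagree with the best strategy's margins by a small fraction $\rho$, there is no cost until $\rho\approx d^{-1/2}$, and a factor $\exp(\tilde\Theta(\rho^2d))$ afterwards. Neither effect exists in the $K$-armed problem.

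## 1. Introduction

A search engine can reliably infer from clicks which of two retrieval functions its users prefer. The Dueling Bandits Problem (Yue et al., 2009) formalizes learning from such feedback. Yue & Joachims (2011) observed that real preferences violate strong transitivity. They gave an algorithm that needs only two weak consistency properties, both stated relative to the best strategy, and whose regret grows linearly with the number of strategies.

Retrieval functions, however, come in parameterized families that are far too large to enumerate. The usual remedy is to assume that every win probability is a known function of a utility difference. This brings back strong transitivity, and much more. Do the weak properties alone allow a learner to generalize across strategies? If so, does performance still degrade gracefully as transitivity is violated?

In this paper we answer both questions. Generalization is possible for every class of bounded eluder dimension and metric entropy, even when an adversary chooses the available strategies and all unmodeled comparisons. The second answer depends on the kind of violation. Relaxed transitivity combines two inequalities, which we separate using parameters $\gamma$ and $\rho$ (Section 3.1). Table 1 shows that their prices are very different. For a fixed set of strategies and a linear class, we attain the first two rates in polynomial time and also give PAC guarantees.

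*Table 1. Minimax regret up to logarithmic factors. Sections 4 and 5 give the parameter ranges.*

| Violation | $K$ strategies, no structure | Linear class in $\mathbb R^d$ |
|---|---|---|
| $\gamma=1$, $\rho\lesssim d^{-1/2}$ | $\sqrt{KT}$ | $d\sqrt T$ |
| $\gamma>1$, $\rho\lesssim d^{-1/2}$ | $\sqrt{KT}$ | $\min\{d\sqrt{\gamma T},(dT)^{2/3}\}$ |
| $\gamma=O(1)$, $d^{-1/2}\ll\rho\ll1$ | $\sqrt{KT}$ | $e^{\tilde\Theta(\rho^2d)}\sqrt T$ |

## 2. Related Work

In the $K$-armed problem, transitivity turned out to be unnecessary for low regret (Zoghi et al., 2014). Saha & Gaillard (2022) obtain $O(\sqrt{KT})$ without it. Falahatgar et al. (2017) improved the PAC bound of Yue & Joachims (2011). These results apply to our stationary model, but there $K$ may be exponential in $d$.

Dimension-dependent regret is known for linear utilities (Saha, 2021; Bengs et al., 2022) and for classes of bounded eluder dimension (Sekhari et al., 2023; Ben Yahmed et al., 2026). All of these assume a known link function. Dudík et al. (2015) and Saha & Krishnamurthy (2022) allow general preferences but pay for the number of actions. Yue & Joachims (2009) and Jamieson et al. (2012) need no known link, but rely on local moves in a convex domain.

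Our algorithms use known templates. Algorithm 1 applies the estimation-to-decisions principle (Foster et al., 2021) with a squared-loss version of the betting estimator of Appel & Kosoy (2025). Our contribution there is the bound on the value of its game (Lemmas 1–3). Algorithm 2 follows the sample, sort and infer loop of Kane et al. (2017). Cohen-Addad et al. (2025) adapted that loop to noiseless optimization, and Hopkins et al. (2020) to noisy classification. Our inference rule controls sorting errors in Euclidean norm, which yields the optimal dependence on $d$. The behavior of quicksort on tournaments is due to Ailon & Mohri (2008) and Acharya et al. (2018). Our use of tensor powers follows Barvinok (2014).

The parameter $\rho$ resembles gap-adjusted misspecification in linear bandits (Liu et al., 2023). Theorem 4 adapts the near-orthogonal construction of Du et al. (2020) and Lattimore et al. (2020).

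## 3. The Learning Problem

Let $\mathcal X$ be a universe of strategies, which we call bandits. At iteration $t$ the environment picks a finite set $\mathcal B_t\subseteq\mathcal X$ and antisymmetric margins $\epsilon_t:\mathcal B_t^2\to[-1/2,1/2]$, possibly depending on the past. The learner sees $\mathcal B_t$ and picks $x_t,y_t\in\mathcal B_t$, possibly equal. It observes a duel that $x_t$ wins with probability $1/2+\epsilon_t(x_t,y_t)$. The problem is *stationary* if the set, of size $K\ge2$, and the margins never change.

We drop $t$ when possible. The available bandits have an unknown order $b_1\succ b_2\succ\cdots$, with $\epsilon_{i,j}\equiv\epsilon(b_i,b_j)\ge0$ for $i<j$. The *gap* of $x$ is $g(x)=\epsilon(b_1,x)$.

**Online Setting.** The regret over $T\ge 2$ iterations is
$$R_T=\frac12\sum_{t=1}^T\big(g_t(x_t)+g_t(y_t)\big).$$

**PAC Setting.** In a stationary problem, an $(\varepsilon,\delta)$-PAC algorithm returns $\hat b$ with $P(g(\hat b)>\varepsilon)\le\delta$. Its cost is the number of duels.

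We write $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants that may change between uses.

### 3.1. Modeling Assumptions

**Realizability.** The learner knows a class $\mathcal F$ of functions $\mathcal X\to[-1/4,1/4]$. Some $f^*\in\mathcal F$ satisfies $\epsilon(b_1,x)=f^*(b_1)-f^*(x)$ for all available $x$ at every iteration. In the *linear class*, $\mathcal X$ is the unit ball of $\mathbb R^d$ and $f(x)=\langle\theta,x\rangle$ with $\|\theta\|\le1/4$.

**Stochastic Triangle Inequality.** Whenever $1<j<k$, we have $\epsilon_{1,k}\le\epsilon_{1,j}+\epsilon_{j,k}$.

**Relaxed Stochastic Transitivity.** There are known $\rho\in[0,1]$ and $\gamma\ge1$ such that, whenever $1<j<k$,
$$(1-\rho)\,\epsilon_{1,j}\le\epsilon_{1,k}\qquad\text{and}\qquad\epsilon_{j,k}\le\gamma\,\epsilon_{1,k}.$$
We allow $\gamma=\infty$, which deletes every constraint involving $\gamma$.

The condition of Yue & Joachims (2011) is the case $1-\rho=1/\gamma$. Their interleaving data have $\rho=0.2$ and $\gamma=1.5$. Their simulated violations have $\rho=0$.

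We measure $\mathcal F$ by a scale-free variant of the eluder dimension (Russo & Van Roy, 2013).

**Definition 1.** $\dim(\mathcal F,\tau)$ is the largest $n$ for which there are pairs $(x_k,y_k)$ and functions $f_k\in\mathcal F$, $k=1,\dots,n$, with
$$A_k\equiv|f_k(x_k)-f_k(y_k)|\ge\tau,\qquad\Big(\sum_{i<k}\big(f_k(x_i)-f_k(y_i)\big)^2\Big)^{1/2}\le15A_k.$$

This is at most $O(\log(2/\tau))$ times the usual $(\tau/2)$-eluder dimension of the functions $(x,y)\mapsto f(x)-f(y)$ together with zero. To see this, apply the counting argument of Russo & Van Roy (2013, Proposition 3) to each dyadic range of $A_k$. Our proofs do not use this comparison.

## 4. Algorithms and Analysis

Both algorithms rest on two observations. Proofs are deferred to the appendix.

**Observation 1.** *All available $x,y$ satisfy*
$$(1-\rho)g(y)-g(x)\ \le\ \epsilon(x,y)_+\ \le\ \gamma\,g(y).\tag{1}$$

Our upper bounds use nothing about the margins except (1), with $g(x)=\max_{\mathcal B}f^*-f^*(x)$.

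**Observation 2.** *Let $\to$ be a reflexive relation on a finite set, with $x\to y$ or $y\to x$ for every pair. If quicksort, using $\to$ as "comes before", places $x$ before $y$, then $x\to z\to y$ for some $z$ in the set. Also, any $g\ge0$ satisfies*
$$(1-2\rho)g(x)-g(y)\le\big[(1-\rho)g(x)-g(z)\big]_++\big[(1-\rho)g(z)-g(y)\big]_+.\tag{2}$$

### 4.1. Online Setting

Let $\zeta=1/T^2$, and let $\mathcal F_0\subseteq\mathcal F$ be a finite $(\zeta/4)$-cover in the supremum norm. For $f\in\mathcal F_0$ and the current set $\mathcal B$, put
$$g_f(x)=\max_{\mathcal B}f-f(x),\qquad v_f(x,y)=\big[(1-\rho)g_f(y)-g_f(x)-\zeta\big]_+.$$
A function $f$ determines only an interval of possible margins. Let $I_f(x,y)$ be the set of $e\in[-1/2,1/2]$ with
$$v_f(x,y)\le e_+\le\gamma(g_f(y)+\zeta),\qquad v_f(y,x)\le(-e)_+\le\gamma(g_f(x)+\zeta).$$
This closed interval contains $g_f(y)-g_f(x)$, and $I_f(y,x)=-I_f(x,y)$.

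**Algorithm 1** BEAT-THE-FORECAST. Input: $\Gamma>0$. Let $\nu_1$ be uniform on $\mathcal F_0$. At iteration $t$:

1. For each pair, choose a forecast $e(x,y)\in[-1/2,1/2]$ minimizing $\mathbf E_{f\sim\nu_t}\operatorname{dist}(e,I_f(x,y))^2$, with $e(y,x)=-e(x,y)$.
2. Define $h_f(x,y)$ so that $e(x,y)+h_f(x,y)$ is the point of $I_f(x,y)$ nearest to $e(x,y)$.
3. Draw $(x_t,y_t)$ from a distribution $p_t$ attaining
$$\min_p\max_{f\in\mathcal F_0}\ \mathbf E_{(x,y)\sim p}\big[g_f(x)+g_f(y)-\Gamma h_f(x,y)^2\big].\tag{3}$$
4. Let $o_t=1/2$ if $x_t$ wins, and $o_t=-1/2$ otherwise. Set
$$\nu_{t+1}(f)=\nu_t(f)\Big(1+\tfrac14h_f(x_t,y_t)\big(o_t-e(x_t,y_t)\big)\Big).$$

**Theorem 1.** *Let $D\ge\dim(\mathcal F,1/T)$ be a positive integer, $\rho\le1/(8\sqrt D)$, $\delta\le1/2$, and $\Lambda=\log(2|\mathcal F_0|/\delta)$. Define*
$$\Phi=\min\Big\{\sqrt{\gamma D\Lambda T\log T},\ (D\Lambda T^2)^{1/3}\Big\}.$$
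*With $\Gamma=\Phi/\Lambda$, Algorithm 1 has $R_T=O(\Phi)$ with probability at least $1-\delta$.*

**Corollary 1.** *For the linear class with $\rho\le c/\sqrt{d\log T}$, with probability at least $1-1/T$,*
$$R_T=O\Big(\min\big\{d\sqrt{\gamma T}\log^{3/2}T,\ (dT\log T)^{2/3}\big\}\Big).$$

The difficulty is that duels need not estimate any value of $f^*$, so regression is unavailable. Our analysis instead sorts the bandits by the forecast. Suppose that $f$ nearly agrees with the sorted list, except that its best bandit lies deep inside it. The gaps of $f$ then rise almost monotonically along the list, and fall to zero in one step. Up to a constant, that step is as large as the Euclidean norm of all earlier steps. By Definition 1, this can happen at only $D$ positions.

### 4.2. PAC Setting

Algorithm 1 enumerates a cover of $\mathcal F$. For stationary linear problems we can do the sorting explicitly and efficiently.

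Fix an accuracy $\tau\in(0,1/2]$ and an integer $q\ge1$. The main case is $q=1$, and larger $q$ tolerates larger $\rho$. Let $u(x,y)=((x-y)/2)^{\otimes q}$. This symmetric tensor lies in a space of dimension $d_q=\binom{d+q-1}{q}$. A list $(x_0,\dots,x_j)$ **captures** $y$ if
$$u(y,x_j)^\top\Big(\tau^{2q}I+\sum_{i=1}^ju(x_i,x_{i-1})u(x_i,x_{i-1})^\top\Big)^{-1}u(y,x_j)\le18^{-2q}.\tag{4}$$
Let $n$ be any integer with
$$n\ge1+4\cdot18^{2q}d_q\log\big(4(18/\tau)^{2q}\big),\tag{5}$$
and put $\eta=\tau n^{-1/(2q)}$ and $L=\log(nK/\delta)$. To **sort** means to run quicksort with uniformly random pivots, deciding each comparison by a majority of $\lceil CL/\eta^2\rceil$ duels and placing winners first.

**Algorithm 2** SORT-AND-SWEEP. Input: $W\subseteq\mathcal B$, $\tau$, $\delta$, $q$, $n$.

1. Set $U=W$. Repeat steps 2–4 until $U$ is empty.
2. Draw $N=\lceil CnL\rceil$ independent uniform samples from $U$, and sort them.
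3. Start a list with the first sample. Scan the others in order, appending each one that the current list does not capture.
4. Remove from $U$ every $y$ that some prefix of the list captures. Call the last entry of that prefix the *representative* $r(y)$.
5. Sort the representatives and return the first one, $\hat b$.

**Theorem 2.** *Suppose $b_1\in W$ and $\rho\le n^{-1/(2q)}$. For any $\gamma$, with probability at least $1-\delta$, Algorithm 2 uses $O(n^{1+1/q}L^4/\tau^2)$ duels, returns $\hat b$ with $g(\hat b)\le2\tau$, and ensures*
$$|g(y)-g(r(y))|\le\tfrac12\big(g(r(y))+\tau\big)\quad\text{for all }y\in W.\tag{6}$$
*In particular, for $\rho\le c/\sqrt{d\log(2/\varepsilon)}$, taking $q=1$ gives a polynomial-time $(\varepsilon,\delta)$-PAC algorithm with $\tilde O(d^2/\varepsilon^2)$ duels.*

An explore-then-exploit scheme turns this into an online algorithm.

**Corollary 2.** *In stationary linear problems with $T\ge16$, the following hold with probability at least $1-1/T$, up to factors polylogarithmic in $d,K,T$.*

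*(a) If $\rho\le c/\sqrt{d\log T}$, a polynomial-time algorithm has regret $\min\{d\sqrt{\gamma T},(dT)^{2/3}\}$.*

*(b) If $\sqrt{(\log\log T)/d}\le\rho\le c$, an algorithm has regret $e^{C\rho^2d\log(1/\rho)}\sqrt{\gamma T}$.*

## 5. Lower Bounds on Online Regret

We now show that both prices must be paid. The hard problems are stationary and linear, and they satisfy every assumption of Section 3.1.

**Theorem 3.** *Let $d\ge C$, $T\ge d^2$ and $\min\{\gamma,T\}\le e^{cd}$. Even with $\rho=0$, every algorithm has a problem on which*
$$\mathbf E[R_T]\ge c\min\big\{d\sqrt{\gamma T},\ (dT)^{2/3}\big\}.$$

In the construction, one known bandit beats almost all others by a wide margin. If the margin reflects true gaps, searching among the others is expensive. If it is inflated by $\gamma$, one of them is better and the search is necessary. The learner cannot tell these cases apart until the search is complete.

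**Theorem 4.** *Let $K=\lfloor e^{\rho^2d/64}\rfloor\ge8$. Even with $\gamma=1$, every algorithm has a problem on which $\mathbf E[R_T]\ge c\min\{T,\sqrt{KT}\}$.*

Consider now the original one-parameter condition, $1-\rho=1/\gamma$. For $\gamma\le1+c/\sqrt{d\log T}$, the minimax regret is $\tilde\Theta(d\sqrt T)$, the same as with absolute rewards. For any fixed $\gamma>1$, it stays linear in $T$ for a time exponential in $d$.

## 6. Conclusion

The triangle inequality and transitivity, assumed only relative to the best bandit, can replace a link function in structured dueling bandits. Inflated margins cost a factor $\sqrt\gamma$ in regret until the rate reaches $T^{2/3}$, and cost nothing in the linear PAC setting. Misordered gaps have a threshold near $d^{-1/2}$.

Our lower bounds concern only the linear class. Corollary 2(b) requires $\rho$ to be below an absolute constant, and differs from Theorem 4 by $\log(1/\rho)$ in the exponent. We do not know an efficient algorithm for changing sets of bandits.

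## A. Extended Analysis

*Proof of Observation 1.* The case $x=y$ is trivial. If $x\succ y$, the triangle inequality and transitivity give $g(y)-g(x)\le\epsilon(x,y)\le\gamma g(y)$. This also holds for $x=b_1$, where $\epsilon(x,y)=g(y)$. If $y\succ x$, then $\epsilon(x,y)_+=0$ and $(1-\rho)g(y)\le g(x)$. □

*Proof of Observation 2.* Take $z$ to be the pivot that separates $x$ from $y$, which may be one of them. For (2), the left side is at most
$$(1-\rho)^2g(x)-g(y)=(1-\rho)\big[(1-\rho)g(x)-g(z)\big]+\big[(1-\rho)g(z)-g(y)\big].\qquad\square$$

### A.1. Online Setting

Theorem 1 is trivial unless $T\ge10^4$ and $\Phi\le T$, so we assume both. They imply $D\le T$, $\Gamma\le T$ and $\Lambda\le\Phi$. Note also that $\rho\le1/8$.

A *level-$\ell$ interval* has the form $[i2^\ell,(i+1)2^\ell]$ with integers $i,\ell\ge0$.

**Lemma 1.** *Given reals $a_0,\dots,a_n$, let $M_\ell$ be the Euclidean norm of the drops $(a_i-a_j)_+$ over the level-$\ell$ intervals $[i,j]\subseteq[0,n]$. Then*
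$$\Big(\sum_{i=1}^n(a_i-a_{i-1})^2\Big)^{1/2}\le a_n-a_0+3\sum_\ell M_\ell.$$

*Proof.* Let $U_\ell$ be the corresponding norm of the rises $(a_j-a_i)_+$. If the two halves of an interval have increments $\alpha$ and $\beta$, checking signs gives
$$\big(\alpha_+^2+\beta_+^2\big)^{1/2}\le(\alpha+\beta)_++\big((-\alpha)_+^2+(-\beta)_+^2\big)^{1/2}.$$
At most one level-$\ell$ interval has no sibling inside $[0,n]$. Let $r_\ell$ be its rise, or zero if there is none. Minkowski's inequality gives $U_\ell\le U_{\ell+1}+M_\ell+r_\ell$.

The unpaired intervals tile $[0,n]$, following the binary expansion of $n$. Hence $\sum_\ell r_\ell\le a_n-a_0+\sum_\ell M_\ell$, and so $U_0\le a_n-a_0+2\sum_\ell M_\ell$. The norm in the statement is at most $U_0+M_0$. □

Fix an iteration. Choose a maximizer $x_f\in\mathcal B$ of each $f\in\mathcal F_0$, and define
$$w_f(x,y)=\big[(1-2\rho)g_f(x)-g_f(y)-2\zeta\big]_+.$$
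This measures how strongly $f$ disagrees with placing $x$ before $y$.

**Lemma 2.** *Let $S\subseteq\mathcal B$ be totally ordered. Let $\mu$ be a distribution on $\{f\in\mathcal F_0:x_f\in S\}$, and let $s\ge1/T$. Suppose that*

*(i) $\mathbf E_\mu[w_f(x,y)^2]\le\sigma^2$ whenever $x$ precedes $y$ in $S$, and*

*(ii) $\mu(g_f(y)<s)\le\sigma^2/s^2$ for all $y\in S$.*

*Then $s^2\le C_1D\sigma^2$, where $C_1=2500$.*

*Proof.* Let $N=2D+1$. Order the support of $\mu$ by the position of $x_f$. Cut it into $N+1$ consecutive pieces of equal mass, splitting atoms if needed. The normalized pieces $\mu_0,\dots,\mu_N$ average to $\mu$, so $\mu_k\le(N+1)\mu$. Draw $f_k\sim\mu_k$ independently and put $x_k=x_{f_k}$. Then $x_0,\dots,x_N$ are in order, with possible repetitions. Condition (i) also holds for $x=y$, since $w_f(x,x)=0$.

Fix $k\ge1$. Write $a_i=g_{f_k}(x_i)$ and $w(i,j)=w_{f_k}(x_i,x_j)$, and put
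$$A_k=a_{k-1}=f_k(x_k)-f_k(x_{k-1}).$$
For $i<j\le k-1$, the definition of $w$ gives
$$a_i-a_j\le w(i,j)+2\zeta+2\rho a_i,\qquad a_i\le2\big(A_k+2\zeta+w(i,k-1)\big).$$
Therefore
$$(a_i-a_j)_+\le w(i,j)+4\rho\,w(i,k-1)+4\zeta+4\rho A_k.$$
Summing over the level-$\ell$ intervals $[i,j]\subseteq[0,k-1]$, define
$$Y_k=\sum_\ell\Big(\sum_{[i,j]}w(i,j)^2\Big)^{1/2},\qquad Z_k=4\rho\sum_\ell\Big(\sum_{[i,j]}w(i,k-1)^2\Big)^{1/2}.$$
Level $\ell$ has at most $N2^{-\ell}$ intervals, and $\sum_\ell\sqrt{N2^{-\ell}}\le3.5\sqrt N$. Since $a_0\ge0$, Lemma 1 yields
$$\Big(\sum_{i=1}^{k-1}\big(f_k(x_i)-f_k(x_{i-1})\big)^2\Big)^{1/2}\le A_k+42\sqrt N(\zeta+\rho A_k)+3(Y_k+Z_k).\tag{7}$$

Call $k$ *good* if $A_k\ge s$ and $Y_k+Z_k\le s$. We have $42\sqrt N\rho\le10$ and $42\sqrt N\zeta\le1/T\le s$. So for good $k$, the right side of (7) is at most $15A_k$. The good indices, with pairs $(x_k,x_{k-1})$, thus form a sequence as in Definition 1. There are always at most $D$ of them.

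On the other hand, $f_k$ is independent of $x_0,\dots,x_{k-1}$. Using $\mu_k\le(N+1)\mu$ and Jensen's inequality,
$$P(A_k<s)\le\frac{(N+1)\sigma^2}{s^2},\qquad\mathbf E[Z_k]\le4\rho\cdot3.5\sqrt N\cdot\sqrt{N+1}\,\sigma\le3.5\sqrt N\sigma.$$
To bound $\mathbf E[Y_k]$, replace $f_k$ by an independent copy, and then extend the sums to all intervals in $[0,N]$. Since the $\mu_k$ average to $\mu$, condition (i) gives
$$\sum_{k=1}^N\mathbf E[Y_k]\le(N+1)\cdot3.5\sqrt N\sigma.$$
By Markov's inequality, the expected fraction of $k\in\{1,\dots,N\}$ that are not good is at most $(N+1)\sigma^2/s^2+11\sqrt N\sigma/s$. If $s^2>2500D\sigma^2$, this is below $1/2$. Some outcome then has at least $N/2>D$ good indices, a contradiction. □

**Lemma 3.** *For any antisymmetric forecast $e$, the value (3) is at most*
$$C\min\Big\{\sqrt{D/\Gamma},\ \frac{\gamma D\log T}{\Gamma}\Big\}.$$

*Proof.* By the minimax theorem, it suffices to find a good pair against any distribution $\nu$ on $\mathcal F_0$. Put $G(x)=\mathbf E_\nu[g_f(x)]$. We may assume that
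$$\Gamma\,\mathbf E_\nu[h_f(x,y)^2]\le G(x)+G(y)\quad\text{for all }x,y,\tag{8}$$
since otherwise some pair has negative payoff. The pair $(x,x)$ has payoff at most $2G(x)$, so it remains to bound $R=\min_xG(x)$.

The definition of $I_f$ gives
$$|h_f(x,y)|\ge v_f(x,y)-e(x,y)_+,\tag{9}$$
$$|h_f(x,y)|\ge e(x,y)-\gamma(g_f(y)+\zeta).\tag{10}$$
Write $x\to y$ if $e(x,y)\ge0$. In that case (9), applied to $(y,x)$, gives $v_f(y,x)\le|h_f(x,y)|$. So if $x\to z\to y$, then (2) gives $w_f(x,y)\le|h_f(x,z)|+|h_f(z,y)|$. If also $G\le H$ at all three bandits, then (8) gives
$$\mathbf E_\nu[w_f(x,y)^2]\le8H/\Gamma.\tag{11}$$
By Observation 2, any set $S\subseteq\{G\le H\}$ can be ordered so that (11) holds whenever $x$ precedes $y$. We always use such an order.

*A tail bound.* Suppose that a bandit $x_0$ satisfies (11) with $x=x_0$ for every $y\in S$. We claim that for $s\ge1/T$,
$$\nu\big(x_f\in S,\ g_f(x_0)>4s\big)\le\frac{8C_1DH}{\Gamma s^2}.\tag{12}$$
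Let $\pi>0$ be the left side. Let $\mu$ be $\nu$ conditioned on this event, and let $\sigma^2=8H/(\Gamma\pi)$. Condition (i) of Lemma 2 follows from (11). On the event, $g_f(y)<s$ implies $w_f(x_0,y)\ge3s-s-2\zeta\ge s$. So condition (ii) follows from (11) and Markov's inequality. Lemma 2 now gives (12).

*First bound.* Take $S=\mathcal B$ and $H=1/2$, and let $x_0$ be first in $S$. Integrating (12) from $s_0=\sqrt{D/\Gamma}\ge1/T$ gives
$$R\le G(x_0)\le4s_0+\frac{16C_1D}{\Gamma s_0}=O\big(\sqrt{D/\Gamma}\big).$$

*Second bound.* Suppose $R>C_2\gamma D\log T/\Gamma$ for a large constant $C_2$. Then $R\ge C_2\gamma/T$ and $\zeta\le R/100$. Also $\sqrt{2H/\Gamma}\le H/200$ for all $H\ge R$. Put
$$H_j=2^{j+3}R,\qquad S_0=\{G\le H_0\},\qquad S_j=\{H_{j-1}<G\le H_j\}\quad(j\ge1).$$
Only $O(\log T)$ of these sets are nonempty. Let $x_0$ be first in $S_0$. Applying (11) to $x_0$ and a minimizer of $G$ gives $\frac34G(x_0)\le R+2\zeta+H_0/100$. Hence $G(x_0)\le2R$.

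We split $G(x_0)$ according to the set that contains $x_f$. Integrating (12) from $s=R/16$ gives
$$\mathbf E_\nu\big[g_f(x_0)\mathbf 1\{x_f\in S_0\}\big]\le R/4+O(D/\Gamma).\tag{13}$$

Now let $j\ge1$ and $y\in S_j$. Taking expectations in (9) and using (8),
$$e(x_0,y)_+\ge\tfrac78G(y)-G(x_0)-\zeta-H_j/200\ge H_j/4.$$
In particular $x_0\to y$, so (12) applies to $S_j$ with $H=H_j$.

Let $s_j=H_j/(16\gamma)\ge1/T$. By (10), $g_f(y)<s_j$ forces $|h_f(x_0,y)|\ge H_j/8\ge s_j$. So (8) gives $\nu(g_f(y)<s_j)\le2H_j/(\Gamma s_j^2)$. Let $\pi_j=\nu(x_f\in S_j)$. If $\pi_j>0$, apply Lemma 2 to $\nu$ conditioned on $x_f\in S_j$, with $s=s_j$ and $\sigma^2=8H_j/(\Gamma\pi_j)$. This gives $\pi_j\le8C_1DH_j/(\Gamma s_j^2)$. Together with (12),
$$\mathbf E_\nu\big[g_f(x_0)\mathbf 1\{x_f\in S_j\}\big]\le4s_j\pi_j+4\int_{s_j}^\infty\frac{8C_1DH_j}{\Gamma s^2}\,ds\le\frac{1024\,C_1\gamma D}{\Gamma}.\tag{14}$$

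Summing (13) and (14) gives $R\le G(x_0)\le R/4+O(\gamma D\log T/\Gamma)$, with a constant independent of $C_2$. For large $C_2$ this is a contradiction. □

*Proof of Theorem 1.* The objective in step 1 is convex and differentiable on $\mathbb R$. It has a global minimum in $[-1/2,1/2]$, because every $I_f$ lies there. Hence $\mathbf E_{\nu_t}[h_f(x,y)]=0$. The update factors are at least $3/4$, so each $\nu_t$ is a probability distribution.

Let $f\in\mathcal F_0$ be within $\zeta/4$ of $f^*$. Then $|g_f-g|\le\zeta/2$, and (1) gives $\epsilon(x,y)\in I_f(x,y)$. For the chosen pair, write $h=h_f(x_t,y_t)$ and $X=h(o_t-e)/4$. Since $e+h$ is the projection of $e$ onto $I_f$, we have $h(\epsilon-e)\ge h^2$. Conditionally on the past and the pair,
$$\mathbf E\frac1{1+X}\le1-\mathbf E[X]+\frac43\mathbf E[X^2]\le1-\frac{h^2}4+\frac{h^2}{12}=1-\frac{h^2}6.$$
Thus $\exp\big(\frac16\sum_{i<t}\mathbf E_{p_i}[h_f^2]\big)/\nu_t(f)$ is a supermartingale that starts at $|\mathcal F_0|$. Since $\nu_t(f)\le1$, Markov's inequality gives $\sum_t\mathbf E_{p_t}[h_f^2]\le6\Lambda$ with probability at least $1-\delta/2$.

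For $\Gamma=\Phi/\Lambda$, the bound of Lemma 3 is $O(\Phi/T)$. Therefore
$$\sum_t\mathbf E_{p_t}[g_t(x)+g_t(y)]\le T\zeta+O(\Phi)+6\Gamma\Lambda=O(\Phi).$$
Finally, any $Y\in[0,1]$ has $\mathbf E[e^Y]\le e^{2\mathbf E[Y]}$. The resulting supermartingale shows that, with probability at least $1-\delta/2$, the realized sum $2R_T$ is at most twice the sum above plus $\log(2/\delta)$. □

The next lemma is the standard elliptical potential argument.

**Lemma 4.** *Let $\lambda,\kappa\in(0,1]$, and let $u_1,\dots,u_n\in\mathbb R^m$ have norm at most one. Suppose $u_k^\top V_k^{-1}u_k\ge\kappa$ for all $k$, where $V_k=\lambda I+\sum_{i<k}u_iu_i^\top$. Then $n\le(4m/\kappa)\log(4/(\kappa\lambda))$.*

*Proof.* Each step multiplies the determinant by at least $1+\kappa$. Bounding the determinant by the trace gives $(1+\kappa)^n\le(1+n/(m\lambda))^m$. Hence
$$\frac{\kappa n}{2m}\le\log\Big(1+\frac n{m\lambda}\Big)\le\log\frac4{\kappa\lambda}+\frac{\kappa n}{4m}.\qquad\square$$

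*Proof of Corollary 1.* Take a sequence as in Definition 1, with $f_k=\langle\theta_k,\cdot\rangle$. Put $u_k=(x_k-y_k)/2$ and $\lambda=\tau^2$. Then $\theta_k^\top V_k\theta_k\le226A_k^2/4$ and $\langle\theta_k,u_k\rangle^2=A_k^2/4$. By Cauchy–Schwarz, Lemma 4 applies with $\kappa=1/226$. So we can take $D=O(d\log T)$. A Euclidean net gives $\Lambda=O(d\log T)$ for $\delta=1/T$. □

### A.2. PAC Setting

**Lemma 5.** *Let $j<n$ and $\rho\le n^{-1/(2q)}$. Suppose $(1-2\rho)g(x_i)-g(x_{i'})\le2\eta$ for all $i<i'\le j$. If $(x_0,\dots,x_j)$ captures $y$, then $|g(y)-g(x_j)|\le(g(x_j)+\tau)/2$.*

*Proof.* By (5), $\rho\le1/18$. Write $a_i=g(x_i)$. Each $a_i$ is at most $2(a_j+2\eta)$. So every drop $a_i-a_{i'}$ with $i<i'$ is at most $\beta=4\eta+4\rho a_j$.

Let $m_i=\max_{i'\le i}a_{i'}$. The increments of $m_i$ are nonnegative and sum to at most $a_j+\beta$. The increments of $m_i-a_i\in[0,\beta]$ have size at most $\beta$. So the increments of $a_i$ have $\ell_{2q}$ norm at most
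$$a_j+2n^{1/(2q)}\beta\le9a_j+8\tau.$$
Let $f^*=\langle\theta,\cdot\rangle$ and $\vartheta=(2\theta)^{\otimes q}$. Then $\|\vartheta\|\le1$ and $|\langle\vartheta,u(x,y)\rangle|=|g(x)-g(y)|^q$. If $V$ is the matrix inverted in (4), then $(\vartheta^\top V\vartheta)^{1/(2q)}\le9(a_j+\tau)$. Cauchy–Schwarz and (4) give $|g(y)-a_j|\le9(a_j+\tau)/18$. □

*Proof of Theorem 2.* Each appended entry violates (4). By Lemma 4 and (5), every list therefore has at most $n$ entries. We consider the first $\lfloor\log_2K\rfloor+1$ passes and the final sort. For large $C$, the following three events hold together with probability at least $1-\delta$.

(a) *Every pass removes at least half of $U$.* We use sample compression (Littlestone & Warmuth, 1986). The list is one of at most $2N^n$ ordered tuples of samples, and its prefixes capture all samples. Fix a tuple of indices and condition on its entries. If its prefixes capture less than half of $U$, they capture all other samples with probability at most $2^{n-N}$. So a pass fails with probability at most $2N^n2^{n-N}\le\delta/(3K)$.

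(b) *Whenever $x$ is declared the winner over $y$, we have $\epsilon(y,x)<\eta$.* This follows from Hoeffding's inequality and a union bound over $O(N^2\log K)$ comparisons.

(c) *Every sort makes $O(NL)$ comparisons.* Each sort has at most $N$ items. Fix the outcomes of all its pairs in advance. Any $k$ vertices of a tournament have average out-degree at least $(k-1)/2$. So among $m$ vertices, fewer than $m/4$ lose to more than $7m/8$ others, and likewise for wins. A random pivot therefore leaves both parts of size at most $7m/8$ with probability at least $1/2$. A Chernoff bound for each item shows that the recursion depth is $O(L)$.

Events (a) and (c) give the bound on the number of duels. By (b) and (1), a winner $x$ over $y$ has $(1-\rho)g(x)-g(y)\le\eta$. Observation 2 then supplies the hypothesis of Lemma 5, which proves (6).

Taking $y=b_1$ in (6) gives $g(r(b_1))\le\tau$. The final sort gives $(1-2\rho)g(\hat b)\le\tau+2\eta$. Since $\rho\le1/18$ and $\eta\le\tau/18$, we get $g(\hat b)\le2\tau$. For the PAC claim, take $\tau=\varepsilon/2$ and $n=O(d\log(2/\varepsilon))$, and abort if the bound on duels is exceeded. □

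*Proof of Corollary 2.* Let $n$ be the least integer satisfying (5) at $\tau=1/T$, and suppose $\rho\le n^{-1/(2q)}$. Start with $W=\mathcal B$. For $\tau=1/2,1/4,\dots$, run the following round.

1. Run Algorithm 2 on $W$ with $\delta=1/T^2$.
2. Estimate $\epsilon(\hat b,r)$ to within $\tau$ for every representative $r$, with total failure probability $1/T^2$.
3. Remove from $W$ each $y$ whose representative has an estimate above $2\gamma\tau$.

Stop after the first round with $\tau\le\tau_*$, and play $(\hat b,\hat b)$ from then on. A round uses at most $Q/\tau^2$ duels, where $Q=Cn^{1+1/q}\log^4(nKT)$.

By (1), $\epsilon(\hat b,r(b_1))\le\gamma\tau$, so $b_1$ survives. If $y$ survives, (1) gives $(1-\rho)g(r(y))\le g(\hat b)+3\gamma\tau\le5\gamma\tau$. Then (6) gives $g(y)\le9\gamma\tau$. So each duel in the round with accuracy $\tau$ has regret at most $\min\{18\gamma\tau,1\}$. Summing geometric series, the total regret is
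$$O\big(Q\min\{\gamma/\tau_*,\,1/\tau_*^2\}+T\tau_*\big).$$
The choice $\tau_*=\min\{\sqrt{\gamma Q/T},(Q/T)^{1/3}\}$ makes this $O(\min\{\sqrt{\gamma QT},(QT^2)^{1/3}\})$. It also keeps $\tau\ge1/T$ in every round.

Part (a) is the case $q=1$. For (b), note that if $\log\log T\le q\le d$, then $d_q\le(2ed/q)^q$. Hence $n\le(C_3d/q)^q$ for an absolute constant $C_3\ge1$. Take $q=\lceil C_3\rho^2d\rceil$, which lies in this range. Then $n\le\rho^{-2q}=e^{O(\rho^2d\log(1/\rho))}$. This verifies the condition on $\rho$ and bounds $Q$. □

### A.3. Lower Bounds

Let $m=d-1$. The bandits are $x_0=(0,\dots,0,1)$ and the *vertices* $(y/\sqrt m,0)$ for $y\in\{\pm1\}^m$, which we identify with $y$. Draw $\xi\sim N(0,I_m)$ and put $\phi(y)=\langle\xi,y\rangle/m$. Call a vertex *high* if $\phi(y)>1/4$, and *low* otherwise. Since $\max_y\phi(y)=\|\xi\|_1/m$ has mean $\sqrt{2/\pi}>3/4$, the event
$$\mathcal E=\big\{\|\xi\|^2\le1.01m,\ \max_y\phi(y)\ge3/4\big\}$$
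has probability at least $1/2$ for large $m$. For $\xi\in\mathcal E$ and $0<r\le1/(100\gamma)$, we define two problems.

- In $P_\xi$, let $f(y)=r\phi(y)$ and $f(x_0)=\gamma r/2$. All margins are differences of $f$.
- In $P'_\xi$, lower $f(x_0)$ to $r/2$. Margins are again differences of $f$, except that low vertices keep $\epsilon(x_0,y)=r(\gamma/2-\phi(y))$.

Both problems are linear with $\|\theta\|\le1/4$, and their margins lie in $[-1/4,1/4]$. Order the bandits by $f$. Then $P_\xi$ satisfies all assumptions with $\rho=0$.

In $P'_\xi$ the best bandit is a high vertex, so realizability holds. The exceptional margins are at least the differences of $f$, so the triangle inequality holds. Transitivity requires $\gamma/2-\phi(y)\le\gamma(\max\phi-\phi(y))$ for low $y$. This holds because $(\gamma-1)\phi(y)\le\gamma/4\le\gamma(\max\phi-1/2)$.

The two problems differ only on duels between $x_0$ and a high vertex. Call any duel other than $(x_0,x_0)$ *exploratory*.

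**Lemma 6.** *Let $m\ge C$ and $nr^2\le m^2/6400$. Draw $\xi$ conditioned on $\mathcal E$ and run any algorithm on $P_\xi$. Suppose it may name one vertex, after at most $n$ exploratory duels. The probability that it names a high vertex is at most $2e^{-cm}$.*

*Proof.* Let $\Psi$ be the distribution function of the density $\min\{1,e^{1-4|a|}\}$. Then $\Psi(a)=1/2+a$ on $[-1/4,1/4]$. Direct differentiation shows that $-\log\Psi$ is convex with a $16$-Lipschitz derivative. Extend the experiment to all $\xi\sim N(0,I_m)$ by letting $x$ beat $y$ with probability $\Psi(f(x)-f(y))$. On $\mathcal E$, this is $P_\xi$.

Condition on a history at which a vertex $y$ is named. The posterior of $\xi$ has density proportional to $e^{-U}$. Here $U$ is $\|\xi\|^2/2$ plus at most $n$ terms $-\log\Psi(\langle a_t,\xi\rangle+c_t)$, with $\|a_t\|\le2r/\sqrt m$. So almost everywhere,
$$\nabla^2U\succeq I,\qquad\operatorname{tr}\nabla^2U\le m+64nr^2/m\le1.01m.$$

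Let $\xi_\perp$ be the projection of $\xi$ orthogonal to $y$, with orthonormal coordinates $\xi_1,\dots,\xi_{m-1}$. Under the posterior, integration by parts gives
$$\mathbf E[(\xi_i-\mathbf E\xi_i)\,\partial_iU]=1,\qquad\mathbf E[(\partial_iU)^2]=\mathbf E[\partial_{ii}U].$$
By Cauchy–Schwarz, $\operatorname{Var}(\xi_i)\ge1/\mathbf E[\partial_{ii}U]$. Hence
$$\mathbf E\|\xi_\perp\|^2\ge\frac{(m-1)^2}{1.01m}\ge0.98m.$$

We now use the Bakry–Émery theorem (see Bakry et al., 2014). It states that if $U-\|\cdot\|^2/2$ is convex, every $1$-Lipschitz function has variance at most one, and falls $a$ below its mean with probability at most $e^{-a^2/2}$. Applied to $\|\xi_\perp\|$, it shows that $\|\xi_\perp\|^2\ge0.97m$ except with posterior probability $e^{-cm}$.

When this and $\mathcal E$ both hold, $\phi(y)^2=(\|\xi\|^2-\|\xi_\perp\|^2)/m\le0.04$, so $y$ is low. Average over histories and divide by $P(\mathcal E)\ge1/2$. □

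Taking $\gamma=1$ and $r=5\varepsilon$, Lemma 6 also shows that $\Omega(d^2/\varepsilon^2)$ duels are needed in the PAC setting for small $\varepsilon$. This is because $x_0$ and all low vertices have gap at least $r/4$.

*Proof of Theorem 3.* Decreasing $\gamma$ only shrinks the class of problems, so replace $\gamma$ by $\min\{\gamma,(T/m^2)^{1/3}\}$. Put
$$r=\frac m{100}\sqrt{\frac\gamma T},\qquad n=\Big\lceil\frac T{4\gamma}\Big\rceil\le\frac T{2\gamma}.$$
Then $\gamma r\le1/100$ and $nr^2\le m^2/6400$. It suffices to prove regret $\Omega(rT)$.

Let $P$ and $P'$ be the joint laws of $\xi$, conditioned on $\mathcal E$, and the history in the two problems. By Lemma 6, for each $j\le n$, the $P$-probability that the $j$th exploratory duel occurs and involves a high vertex is at most $p=4e^{-cm}\le1/4$. Let $A$ be the event that at least $n$ exploratory duels occur by time $T$. We consider two cases.

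(a) $P(A)\ge1/2$. In expectation, at least $n/4$ duels involve a low vertex. Such a vertex has gap at least $\gamma r/4$ in $P_\xi$. So the expected regret under $P$ is at least $n\gamma r/32\ge rT/128$.

(b) $P(A)<1/2$. Stop the history after the $n$th exploratory duel or at time $T$, whichever comes first. A duel on which the two problems differ has Kullback–Leibler divergence at most $2\gamma^2r^2$. By the chain rule, the stopped laws satisfy
$$\mathrm{KL}(P\,\|\,P')\le2\gamma^2r^2np\le\gamma^2m^2e^{-cm}\le1/8,$$
provided the constant in the hypothesis $\min\{\gamma,T\}\le e^{cd}$ is small enough. Pinsker's inequality gives $P'(A^c)\ge1/4$. On $A^c$, at least $T/2$ duels are $(x_0,x_0)$, and $x_0$ has gap at least $r/4$ in $P'_\xi$. So the expected regret under $P'$ is at least $rT/32$. □

*Proof of Theorem 4.* Two independent uniform points of $\{\pm d^{-1/2}\}^d$ have inner product above $\rho/4$ in absolute value with probability at most $2e^{-\rho^2d/32}$. By a union bound, there are unit vectors $x_1,\dots,x_K$ with $|\langle x_i,x_j\rangle|\le\rho/4$ for all $i\ne j$.

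Let $s=\frac1{15}\min\{1,\sqrt{K/T}\}$. In problem $i$, take $\theta=sx_i$. Rank $x_i$ first and the other bandits by index. Put $\epsilon(x_i,x_j)=s(1-\langle x_i,x_j\rangle)$, and put $\epsilon(x_j,x_k)=s/2$ for $j<k$ both different from $i$. All nonzero gaps lie in $[s(1-\rho/4),s(1+\rho/4)]$. The assumptions hold with $\gamma=1$, because
$$(1-\rho)(1+\rho/4)\le1-\rho/4\qquad\text{and}\qquad s\rho/2\le s/2\le s(1-\rho/4).$$

Let $P_0$ be the law of the history when $\epsilon(x_j,x_k)=s/2$ for all $j<k$. Let $N_i$ count the duels that involve $x_i$. Some $i$ has $\mathbf E_0[N_i]\le2T/K$. Only those duels distinguish $P_0$ from problem $i$, and each has divergence at most $14s^2$. Pinsker's inequality gives
$$\mathbf E_i[N_i]\le\frac{2T}K+T\sqrt{\frac{14s^2T}K}\le\frac T2.$$
Every other duel has regret at least $3s/4$, so $\mathbf E_i[R_T]\ge3sT/8$. □
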